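# How Many CDF Values Give Away a Dataset? Sharp Reconstruction Thresholds for Federated Sliced-Wasserstein Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** CDF-based estimators of the Sliced-Wasserstein distance only require clients to report how many of their points lie in random halfspaces. We determine how many of these counts reveal the points themselves. For $N$ uniform points on the sphere of $\mathbb R^d$, with $N$ and $d$ polynomially related, there is a phase transition at $2Nd$ counts. If the CDFs are evaluated in a fixed window, the optimal reconstruction error drops there from order $1$ to order $1/N$. If the window spans the projected data, the optimal error after $\alpha Nd$ counts is $N^{-(1-4/\alpha^2)^++o(1)}$. Both results rest on a Littlewood–Offord inequality for the halfspace counts of two datasets in arbitrary relative position. For worst-case datasets, we show that the optimal error after $L$ counts is $\min(1,Nd/L)$ up to logarithmic factors.

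## 1 Introduction

The Sliced-Wasserstein (SW) distance (Rabin et al., 2012) compares two measures through their one-dimensional projections. Using formulas of Bobkov and Ledoux (2019), Vauthier, Mérigot and Korba (2026) estimate it from values of the projected cumulative distribution functions (CDFs) at random locations. These values add up across clients, so a server can estimate the distance without receiving any sample.

Those authors point out that sufficiently many exact CDF values would determine the data, and they propose adding noise. They do not quantify this leakage. We ask how many values can be released before individual points can be located, and with what precision.

Several lines of work are close to this question. Reconstruction attacks on counting queries (Dinur and Nissim, 2003), including halfspace counts (Muthukrishnan and Nikolov, 2012), recover secret weights attached to known locations. Cairney-Leeming et al. (2026) locate a reconstruction transition for one record under differential privacy. For $N=1$, our problem is one-bit compressed sensing, where $L$ queries give an error of about $d/L$ (Jacques et al., 2013).

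For general $N$, a count is the output of a network of $N$ threshold units. Aubin et al. (2018) treat such networks rigorously for a fixed number of units. For growing width, Maillard et al. (2024) and Nguyen and Barbier (2026) derive thresholds in related models by partly heuristic methods. Finally, one could invoke stability inequalities between the Wasserstein and SW distances, but their exponents deteriorate with $d$ or their constants grow polynomially with $N$ (see Niles-Weed and Shkrob, 2026).

In this work, we find the exact threshold for random data, two counts per coordinate, and the optimal precision beyond it. The constant has a simple heuristic explanation. Datasets at distance $r$ from the true one occupy a volume $r^{Nd}$. About $Nr$ of their points fall on the wrong side of a random hyperplane, so each of them should reproduce a count with probability $(Nr)^{-1/2}$. The product $r^{Nd}(Nr)^{-L/2}$ changes monotonicity at $L=2Nd$. The same square root produces the factor $2$ in coin weighing (Erdős and Rényi, 1963). The difficulty is to prove the bound $(Nr)^{-1/2}$, since a query has only $d$ random parameters and $N$ may be any fixed power of $d$.

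Section 2 sets up the problem and Section 3 states the results. The proofs are in Appendices A to C.

## 2 Background

**Notations.** A dataset is a tuple $X=(x_1,\dots,x_N)$ of points of $\mathbb R^d$. We write $\varphi$ and $\Phi$ for the standard normal density and CDF, and $c,C$ for positive constants that may change from line to line. We set
$$\mathrm W_{1/2}(X,Y):=\min_{\pi}\Big(\frac1N\sum_i|x_i-y_{\pi(i)}|^{1/2}\Big)^2,$$
where $\pi$ ranges over permutations.

**The federated estimator.** A *query* is a pair $(\theta,t)$ drawn uniformly from $\mathbb S^{d-1}\times[-R,R]$. Its *answer* is
$$K_X(\theta,t):=\#\{i:\sqrt d\,\langle\theta,x_i\rangle\le t\},$$
which is $N$ times a value of the projected CDF. The factor $\sqrt d$ gives unit variance to the projections of a unit vector. A server running the $\mathrm{SW}_1$ estimator of Vauthier et al. with a public window sees $L$ independent queries and their answers. Under secure aggregation, $X$ is the pooled dataset. Repeated runs on the same data add to $L$.

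**The reconstruction problem.** An *attack* is any randomized map from the queries and answers to a dataset $\hat X$ of $N$ points. Unless stated otherwise, the $x_i$ are i.i.d. uniform on $\mathbb S^{d-1}$, and $N\to\infty$ with
$$N^\eta\le d\le N^{1/\eta}\tag{1}$$
for some fixed $\eta\in(0,1)$. The fraction of points that can be located within $r$ is
$$\mathrm{Rec}(r):=\sup_{\text{attacks}}\ \frac1N\,\mathbb E\,\#\{i:\operatorname{dist}(x_i,\hat X)\le r\}.$$

## 3 The reconstruction thresholds

**Fixed windows.** When the window covers a fixed number of standard deviations, the transition is abrupt.

**Theorem 3.1.** *Fix $R>0$ and let $L/(Nd)\to\alpha\in(0,\infty)$.*

1. *If $\alpha<2$, then $\mathrm{Rec}(r_N)\to0$ for every sequence $r_N\to0$.*
2. *If $\alpha>2$, then $\mathrm{Rec}(r_N)\to1$ when $Nr_N\to\infty$, and $\mathrm{Rec}(r_N)\to0$ when $Nr_N\to0$.*

**Windows that span the data.** To be unbiased, the estimator needs a window containing the projected points. The smallest such window typically has half-width $(1+o(1))\sqrt{2\log N}$. At this width the threshold is unchanged, but the error exponent becomes continuous.

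**Theorem 3.2.** *Let $R=(1+o(1))\sqrt{2\log N}$ and $L/(Nd)\to\alpha\in(0,\infty)$. Set $e(\alpha):=(1-4/\alpha^2)^+$. For every fixed $s>0$,*
$$\mathrm{Rec}(N^{-s})\to\begin{cases}1&\text{if }s<e(\alpha),\\0&\text{if }s>e(\alpha).\end{cases}$$

For example, $4Nd$ counts locate almost all points to within $N^{-3/4+o(1)}$, and no attack achieves a better exponent.

**The collision inequality.** Both theorems follow from one estimate. Let $h$ be the smallest number $\ge\max(R,1)$ such that $2Rh$ is an integer, and cut $[-R,R]$ into *bins* of length $1/h$. In both settings $h\le\log N$ for large $N$. For a bin $J$ with center $t_0$, put $N_J:=Ne^{-t_0^2/2}$.

**Theorem 3.3.** *There is a set of datasets, called regular, of probability $1-o(1)$, with the following property. Let $X,Y$ be regular, let $\beta,\delta\in(0,1]$, and suppose that at least $\beta N$ points of $X$ are at distance at least $\delta$ from $Y$. Then, for every bin with $N_J\ge N^\eta$,*
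$$p_J(X,Y):=\mathbb P\big(K_X(\theta,t)=K_Y(\theta,t)\mid t\in J\big)\le \frac{C(h/\beta)^q}{\sqrt{N_J\delta}},$$
*where $C$ and $q$ depend only on $\eta$.*

Regularity concerns each dataset separately. This matters because a reconstruction depends on the true data in an uncontrolled way. For the proof, we reveal the direction of the query gradually along a Brownian path. Each stage adds a nearly Gaussian term to $K_X-K_Y$, until so few points remain undecided that they are nearly independent.

**Arbitrary datasets.** Without any assumption on the data, we have the following stability inequality.

**Theorem 3.4.** *Let $d\ge3$, let $X,Y$ be any datasets of $N$ points, and let $\mathrm{Len}(\theta)$ be the length of $\{t\in\mathbb R:K_X(\theta,t)\ne K_Y(\theta,t)\}$. If $\lambda>0$ and $\mathbb P(\mathrm{Len}(\theta)\le\lambda)\ge1/2$, then*
$$\mathrm W_{1/2}(X,Y)\le6\lambda\log_2(4N).$$

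Thus exact agreement of the CDFs controls a matching in $\mathbb R^d$ with only a logarithmic loss.

**Corollary 3.5.** *Let $L\ge d\ge3$ and $R\ge\sqrt{2\log(16N)}$. With probability at least $1-2^{-Nd}$, any two datasets in the unit ball with the same $L$ answers satisfy*
$$\mathrm W_{1/2}(X,Y)\le C\log(2N)\log(eL/d)\,\frac{RNd}{L}.$$
*Conversely, under (1) and for large $N$, every attack has, on some dataset in the unit ball and with probability at least $3/4$,*
$$\mathrm W_{1/2}(X,\hat X)\ge c\min\Big(1,\frac{RNd}{L\log^{3/2}(NL)}\Big).$$

## 4 Conclusion

Exact CDF values pinpoint almost all points of a random dataset once their number exceeds twice the number of coordinates. Up to logarithmic factors, the same number compromises every bounded dataset. Secure aggregation helps only by increasing $N$.

**Limitations.** Our attacks are not computationally efficient. Below the threshold we exclude precise reconstruction, but not coarser leakage such as membership. The sharp constants are proved for uniform data and for the $\mathrm{SW}_1$ estimator. Theorem 3.1 leaves out $\alpha=2$.

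**Future work.** It would be natural to study polynomial-time attacks, fixed dimension, and the paired queries of the $\mathrm{SW}_2$ estimator.

## A Proof of the collision inequality

### A.1 Tools and conventions

Below, $\xi$ is a standard Gaussian vector and $\gamma$ is a standard Gaussian variable. We use four known inequalities.

**(T1)** (Chatterjee, 2009, Theorem 2.2.) Let $f$ be $C^2$ and bounded. The total variation distance between $f(\xi)$ and the normal law with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|_{\rm op}^4)^{1/4}/\operatorname{Var}f .$$

**(T2)** (Bikelis, 1966.) Let $S$ have variance $V>0$ and be a sum of independent variables, each within $1$ of its mean. Then $|\mathbb P(S\le\mathbb ES+u\sqrt V)-\Phi(u)|\le CV^{-1/2}(1+|u|)^{-3}$. In particular,
$$\mathbb P(S=0)\le CV^{-1/2}(1+|\mathbb ES|/\sqrt V)^{-3}.$$

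**(T3)** (Geometric Brascamp–Lieb inequality; Ball, 1989.) If unit vectors satisfy $\sum_i x_ix_i^\top\preceq P\,I$ and $f_i\ge0$, then $\mathbb E\prod_if_i(\langle\xi,x_i\rangle)^{1/P}\le\prod_i(\mathbb Ef_i(\gamma))^{1/P}$.

**(T4)** (Bernstein's inequality; Tropp, 2012.) For independent centered symmetric $d\times d$ matrices $A_i$ of norm at most $1$ with $\|\sum\mathbb EA_i^2\|\le\sigma^2$, one has $\mathbb P(\|\sum A_i\|\ge u)\le2d\,e^{-u^2/(2\sigma^2+u)}$.

In this appendix, constants depend only on $\eta$ and $N$ is large. A quantity is *negligible* if it is $o(N^{-k})$ for every $k$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Let $\Lambda$ be the largest power of two not exceeding $N^{\eta/400}$, and set
$$\kappa:=\Lambda^{-50},\qquad\omega:=\frac{\log N}{\sqrt d}\le\frac{\kappa^2}2 .$$
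We fix a bin $J$ with center $t_0$ and $N_J\ge N^\eta$. Note that $d,N_J\ge\Lambda^{400}$.

**Gaussian queries.** Let $J'$ be the interval of length $3/h$ centered at $t_0$. A *Gaussian query* is a halfspace $\{\langle g,\cdot\rangle\le t\}$, with $g\sim\mathcal N(0,I_d)$ and $t$ independent and uniform on $J'$.

The law of the original halfspace, given the bin $J$, is at most $12$ times the law of a Gaussian query. Indeed, write $\theta=g/|g|$. The event $\big||g|/\sqrt d-1\big|\le1/(2h^2)$ has probability at least $1/2$ and is independent of $(\theta,t)$. On this event, the level $t|g|/\sqrt d$ lies in $J'$ and has density at most $2h$ given $g$. We therefore work with Gaussian queries, for which $|t|\le2h$ and $t^2=t_0^2+O(1)$.

For unit vectors $x,y$ and fixed $t$, we have
$$\mathbb P\big(\mathbf 1_{\langle g,x\rangle\le t}\ne\mathbf 1_{\langle g,y\rangle\le t}\big)\le|x-y|\,e^{-t^2/2}.\tag{2}$$
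To see this, project $g$ on a plane containing $x$ and $y$. The norm of the projection must exceed $|t|$. Its independent uniform angle must then lie in a set of measure at most twice the angle between $x$ and $y$.

**Scales.** Let $B$ be a Brownian motion in $\mathbb R^d$ and put $g_s:=B_{1-s^2}$, so that $g=g_0$. Let $\mathcal F_s$ be generated by $t$ and by $B$ up to time $1-s^2$. Define
$$a_s(z):=\frac{t-\langle g_s,z\rangle}{s},\qquad n_s:=N_Js .$$
A point $z$ is *active* at scale $s$ if $|a_s(z)|\le\log N$. A scale is *admissible* if $1/N_J\le s\le1/(4h)$, and *dyadic* if it is a power of two.

### A.2 Regular datasets

**Lemma A.1.** *Let $X$ be uniform and $s$ admissible. There are $\bar v_s,\bar H_s$, depending only on $(t,g_s)$, such that w.o.p.:*

- *(a) $\sum_ie^{-|a_s(x_i)|}\le C(n_s+\log^2N)$, and if $n_s\le\Lambda^8$, at most $n_s\log^2N$ points are active;*
- *(b) $\big|\sum_i\varphi(a_s(x_i))\,x_i-\bar v_s\big|\le C(\sqrt{n_s}+\log N)$;*
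- *(c) $\big\|\sum_i\varphi'(a_s(x_i))\,x_ix_i^\top-\bar H_s\big\|\le C(\sqrt{n_s/d}+1)\log^3N$.*

*Proof.* Condition on $(t,g_s)$ and let $\bar v_s,\bar H_s$ be the conditional means. W.o.p. $d/2\le|g_s|^2\le(1+\omega)d$. The density of $\langle g_s,x_i\rangle$ at $u$ is then at most
$$C(1-u^2/|g_s|^2)_+^{(d-3)/2}\le Ce^{-(1-2\omega)u^2/2}.$$
Hence $a_s(x_i)$ has density at most $C(n_s/N)e^{2hs|a|}$, where $2hs\le1/2$. If $n_s\le\Lambda^8$, then moreover $hs\log N\le1$. Chernoff's bound gives (a).

Put $e:=g_s/|g_s|$, so that $|\langle x_i,e\rangle|\le C(h+|a_s(x_i)|)/\sqrt d$. By Bernstein's inequality, the component along $e$ in (b) is w.o.p. at most $\sqrt{n_s}$.

Given the $a_s(x_i)$, the components of the $x_i$ in $e^\perp$ are independent and uniform on spheres of radius at most $1$. Their weighted sum is therefore centered and subgaussian, with variance proxy $Cd^{-1}\sum_i\varphi(a_s(x_i))^2$. By a net argument, its squared norm is at most $C\sum_i\varphi(a_s(x_i))^2$ outside an event of probability $e^{-d}$. Together with (a), this proves (b).

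Finally, the matrix $N\,\mathbb E[\varphi'(a_s(x_1))^2x_1x_1^\top]$ has eigenvalue at most $Ch^2n_s/d$ along $e$ and at most $Cn_s/d$ on $e^\perp$. So (T4) gives (c). ∎

Let $\varepsilon_X(s)$ be the probability, given $X$, that one of (a)–(c) fails. We call $X$ **regular** if:

- $|\langle x_i,x_j\rangle|\le\omega$ for all $i\ne j$;
- for every bin with $N_J\ge N^\eta$, the sum of $\varepsilon_X(s)$ over admissible dyadic $s$ and its integral over admissible $s$ are below a fixed negligible sequence.

By Fubini's theorem and Markov's inequality, this sequence can be chosen so that $X$ is regular with probability $1-o(1)$.

From now on, $X$ and $Y$ are fixed and regular. Write $\sum^\pm_z$ for the sum over $X$ minus the sum over $Y$, and put
$$D:=\sum\nolimits_z^\pm\mathbf 1_{\langle g,z\rangle\le t},\qquad M_s:=\mathbb E[D\mid\mathcal F_s]=\sum\nolimits_z^\pm\Phi(a_s(z)),$$
$$v_s:=\sum\nolimits_z^\pm\varphi(a_s(z))\,z,\qquad H_s:=\sum\nolimits_z^\pm\varphi'(a_s(z))\,zz^\top .$$
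The centerings in Lemma A.1 are the same for $X$ and $Y$. Thus (b) and (c) bound $v_s$ and $H_s$.

**Lemma A.2.** *Let $\tau$ be admissible and dyadic. W.o.p. $|D-M_\tau|\le\sqrt{n_\tau}\log^3N$. If $n_\tau>\Lambda^8$ and $\tau':=\tau/\Lambda$, then w.o.p. also*
$$\begin{gathered}\operatorname{Var}(M_{\tau'}\mid\mathcal F_\tau)\le Cn_\tau,\qquad\mathbb E\big[|v_{\tau'}|^4\mid\mathcal F_\tau\big]^{1/4}\le C\sqrt{n_{\tau'}},\\ \mathbb E\big[\|H_{\tau'}\|^4\mid\mathcal F_\tau\big]^{1/4}\le C\Lambda^{-4}\sqrt{n_\tau}\log^3N.\end{gathered}\tag{3}$$

*Proof.* We always have $|v_s|,\|H_s\|\le2N$. By Markov's inequality, the failure events of Lemma A.1 therefore contribute negligibly, w.o.p., to conditional moments and to integrals over admissible scales. This gives the two moment bounds.

By Itô's formula, the quadratic variation of $M$ between scales $\tau$ and $s<\tau$ is $2\int_s^\tau|v_u|^2\,du/u$. Taking $s=\tau'$ gives the variance bound.

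Now take $s$ dyadic with $1\le n_s<2$. The quadratic variation is w.o.p. at most $C(n_\tau+\log^3N)$. By the exponential martingale inequality, $|M_s-M_\tau|\le C\sqrt{n_\tau}\log^{5/2}N$ w.o.p. Inactive points w.o.p. contribute negligibly to $D-M_s$, so (a) gives $|D-M_s|\le C\log^2N$. ∎

### A.3 A lower bound on the conditional variance

Let $T\subseteq X$ be the set of points at distance at least $\delta$ from $Y$. We write $U\lesssim V$ for $U\le C(h/\beta)^CV$. Let $\tau_0$ be the largest power of two not exceeding $\delta/(4h)$, and let $n:=n_{\tau_0}$. Theorem 3.3 amounts to
$$\mathbb P(D=0)\lesssim n^{-1/2}.\tag{4}$$
We may assume that $n$ exceeds a large fixed power of $2h/\beta$, since otherwise (4) is trivial. Let $\mathcal T$ be the set of dyadic $\tau\le\tau_0$ with $n_\tau\ge\min(\sqrt n,\Lambda^7)$. It has $O(\log n)$ elements, and each satisfies $n_\tau\ge n^c$.

Fix an odd integer $m\ge3$ such that $N(2\omega)^{m/2}\to0$. The Gram matrix of any $k$ points of $Y$ has norm at most $1+k\omega$, so these points satisfy $\sum\langle x,y\rangle^2\le1+k\omega$ for every unit $x$. Apply this to the points with $|\langle x,y\rangle|>\kappa$, and then to those with $|\langle x,y\rangle|>\sqrt{2\omega}$. We obtain
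$$\#\{y\in Y:|\langle x,y\rangle|>\kappa\}\le2\kappa^{-2},\qquad\sum_{y\in Y}|\langle x,y\rangle|^m\le3.\tag{5}$$

Let $\mathrm{He}_m$ be the $m$-th Hermite polynomial, and put
$$c_m(a):=\mathbb E[\mathbf 1_{\gamma\le a}\mathrm{He}_m(\gamma)]=-\mathrm{He}_{m-1}(a)\varphi(a).$$
Then $|c_m(a)|\le Ce^{-|a|}$, and $c_m(0)\ne0$ because $m$ is odd. Fix $b\in(0,1]$ such that $c_m(a)/c_m(0)\ge1/2$ on $[-b,b]$. Define
$$S_\tau:=\{x\in T:|a_\tau(x)|\le b\},\qquad I_\tau:=\sum_{x\in S_\tau}\sum_{y\in Y}|\langle x,y\rangle|^me^{-|a_\tau(y)|}.$$
The points of $S_\tau$ are still undecided at scale $\tau$, and $I_\tau$ measures how far $Y$ can cancel them.

**Lemma A.3.** *There is $\lambda\gtrsim1$ such that $\mathbb P(|S_\tau|<\lambda n_\tau)\lesssim1/n$ for all $\tau\in\mathcal T$.*

*Proof.* Condition on $t$. We thin out $T$ in a bounded number of steps. Let $s_*$ be the largest power of two not exceeding $1/(4h)$, and let $k_0:=\lceil800/\eta\rceil$.

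First divide the time interval $[0,1-s_*^2]$ into $k_0$ equal steps. After step $j$, keep the remaining points $x$ with $|\langle B,x\rangle-jt/k_0|\le bs_*$. Each remaining point survives a step with conditional probability at least $ch^{-1}e^{-t_0^2/(2k_0)}$.

Then pass from scale $s_*$ to scale $\tau$ in boundedly many steps $s\to s'$ with $2\le s/s'\le\Lambda$, keeping the points with $|a_{s'}(x)|\le b$. Each survives a step with conditional probability at least $cs'/s$.

Call these lower bounds $\pi_j$. They satisfy $\pi_j\ge\Lambda^{-2}$ and $\prod_j\pi_j\gtrsim n_\tau/N$.

Let $S$ and $S'$ be the surviving sets before and after step $j$. Apply (T3) to the Brownian increment, with $P=1+\omega|S|$ and $f_x=\exp(-\mathbf 1_{x\text{ survives}})$. Markov's inequality gives, conditionally on the past,
$$\mathbb P\Big(|S'|\le\frac{\pi_j|S|}2\Big)\le\exp\Big(-\frac{\pi_j|S|}{8P}\Big)\le\exp\Big(-\frac{\min(\pi_j|S|,\ \pi_j/\omega)}{16}\Big).$$
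If the earlier steps succeeded, then $\pi_j|S|\gtrsim n_\tau\ge n^c$. Also $\pi_j/\omega\ge\Lambda\ge n^c$. So each step fails with probability $\lesssim1/n$. If none fails, then $|S_\tau|\ge\beta N\prod_j(\pi_j/2)\gtrsim n_\tau$. ∎

Call $(x,y)\in X\times Y$ a *bad pair* at scale $\tau$ if both points are active, $|\langle x,y\rangle|>\kappa$ and $|x-y|>\kappa$.

**Lemma A.4.** *For $\tau\in\mathcal T$, we have $\mathbb EI_\tau\lesssim n_\tau\tau/\delta$. If $n_\tau\le\Lambda^8$, a bad pair exists with probability $\lesssim\Lambda^{-1}n^{-1/2}$.*

*Proof.* For distinct unit vectors $x,y$, the variables $t$, $U:=\langle g_\tau,x+y\rangle/2$ and $\langle g_\tau,x-y\rangle$ are independent. The difference $a_\tau(y)-a_\tau(x)$ has density at most $C\tau/|x-y|$.

The half-sum $(t-U)/\tau$ is independent of the difference. Since $\operatorname{Var}U\le1$, its density at $a$ is
$$\frac{\tau\,\mathbb P(U\in J'-\tau a)}{|J'|}\le Ch\tau\,e^{-t_0^2/2}e^{h\tau|a|}.$$
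Hence the joint density of $(a_\tau(x),a_\tau(y))$ at $(a,a')$ is
$$\lesssim\frac{n_\tau}N\,\frac{\tau}{|x-y|}\,e^{h\tau(|a|+|a'|)}.$$
Together with (5) and $h\tau\le1/4$, this proves the first claim. If $n_\tau\le\Lambda^8$, it also shows that the expected number of bad pairs is
$$\lesssim n_\tau\tau\kappa^{-3}\log^2N\le\Lambda^{166}N_J^{-1}\log^2N.$$
We conclude using $N_J\ge\max(n,\Lambda^{400})$. ∎

**Lemma A.5.** *There is a constant $c_0>0$ such that, if $|S_\tau|\ge\lambda n_\tau$ and $I_\tau\le c_0\lambda n_\tau$, then*
$$\operatorname{Var}(D\mid\mathcal F_\tau)\ge\operatorname{Var}(M_{\tau/\Lambda}\mid\mathcal F_\tau)\gtrsim n_\tau .$$

*Proof.* Condition on $\mathcal F_\tau$. Write $g_{\tau/\Lambda}=g_\tau+\chi\tau\xi$ with $\chi:=\sqrt{1-\Lambda^{-2}}$. The variable $\Psi:=\sum_{x\in S_\tau}\mathrm{He}_m(\langle\xi,x\rangle)$ is centered, and
$$\mathbb E\Psi^2=m!\sum_{x,x'\in S_\tau}\langle x,x'\rangle^m\le2\,m!\,|S_\tau|.$$
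Moreover,
$$\mathbb E[M_{\tau/\Lambda}\Psi]=\mathbb E[D\Psi]=\chi^m\sum_{x\in S_\tau}\sum\nolimits_z^\pm\langle x,z\rangle^mc_m(a_\tau(z)).$$
The terms $z=x$ have a common sign and total at least $c|S_\tau|$ in absolute value. The other points of $X$ contribute $o(|S_\tau|)$, and the points of $Y$ contribute at most $CI_\tau$. For small $c_0$, Cauchy–Schwarz gives $\operatorname{Var}M_{\tau/\Lambda}\ge c|S_\tau|$. The first inequality of the lemma holds because $M_{\tau/\Lambda}$ is a conditional expectation of $D$. ∎

### A.4 Induction over scales

For $\tau\in\mathcal T$, let $\mathcal I_\tau$ be the event $I_\tau\le c_0\lambda n_\tau$. Let $\mathcal G_\tau$ be the event that:

- $|M_\tau|\le\sqrt{n_\tau}\log^3N$ and $|S_\tau|\ge\lambda n_\tau$;
- if $n_\tau>\Lambda^8$, then (3) holds;
- if $n_\tau\le\Lambda^8$, then (a) holds for $X$ and $Y$ at scale $\tau$, and there is no bad pair.

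Both events belong to $\mathcal F_\tau$. Regularity and Lemmas A.2 to A.4 give
$$\mathbb P(\mathcal I_\tau^c)\lesssim\tau/\delta,\qquad\mathbb P(D=0\text{ and some }\mathcal G_\tau\text{ fails})\lesssim n^{-1/2}.\tag{6}$$
Put $k_\tau(u):=\sqrt{n_\tau}/(n_\tau+u^2)$ if $n_\tau>\Lambda^7$, and $k_\tau(u):=n_\tau^{-1/2}$ otherwise. On $\mathcal G_\tau$,
$$k_\tau(M_\tau)\ge\frac{n_\tau^{-1/2}}{2\log^6N}.\tag{7}$$

**Lemma A.6.** *On $\mathcal G_\tau\cap\mathcal I_\tau$:*

1. *if $n_\tau>\Lambda^8$ and $\tau'=\tau/\Lambda$, then $\mathbb E[k_{\tau'}(M_{\tau'})\mid\mathcal F_\tau]\lesssim k_\tau(M_\tau)$;*
2. *if $n_\tau\le\Lambda^8$, then $\mathbb P(D=0\mid\mathcal F_\tau)\lesssim k_\tau(M_\tau)$.*

*Proof.* Condition on $\mathcal F_\tau$.

(1) View $M_{\tau'}$ as a function of the vector $\xi$ of Lemma A.5. Its gradient is $-\chi\Lambda v_{\tau'}$ and its Hessian is $\chi^2\Lambda^2H_{\tau'}$. Its variance $V$ satisfies $n_\tau\lesssim V\lesssim n_\tau$. By (T1) and (3), its law is within total variation distance $\lesssim\Lambda^{-3/2}\log^3N\le\Lambda^{-1}$ of $\mathcal N(M_\tau,V)$.

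The density of $\mathcal N(0,V)$ is $\lesssim k_\tau$. Since the scales of Cauchy densities add under convolution, $k_\tau*k_{\tau'}\le2\pi k_\tau$. Therefore
$$\mathbb E\,k_{\tau'}(M_{\tau'})\lesssim k_\tau(M_\tau)+\Lambda^{-1}n_{\tau'}^{-1/2}.$$
The last term equals $\Lambda^{-1/2}n_\tau^{-1/2}$ and is absorbed by (7).

(2) There are at most $\Lambda^9$ active points. Group an active $x\in X$ with an active $y\in Y$ when $|x-y|\le\kappa$, and leave the other active points as singletons. These groups are disjoint, because points of a regular dataset are at mutual distance at least $1$. Represent each pair by its point of $X$.

As there is no bad pair, distinct representatives have inner products at most $\kappa$ in absolute value. Their Gram matrix $G$ thus satisfies $\|G-I\|\le\Lambda^{-41}$. Multiplying the matrix of representatives by $G^{-1/2}$ gives an orthonormal family with one vector per group. Every active $z$ is within $2\Lambda^{-41}$ of the vector $\tilde z$ of its group.

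Write $g=g_\tau+\tau\xi$, so that $D=\sum^\pm_z\mathbf 1_{\langle\xi,z\rangle\le a_\tau(z)}$. Define $\tilde D$ by replacing $\langle\xi,z\rangle$ with $\langle\xi,\tilde z\rangle$ for active points, and the whole indicator with $\mathbf 1_{a_\tau(z)>0}$ for inactive points. By (2) and the triangle inequality, $\|D-\tilde D\|_{L^2}\le\Lambda^{-11}$. Both variables are integers, so $\mathbb P(D\ne\tilde D)\le\Lambda^{-22}$.

Now $\tilde D$ is a constant plus a sum of independent signed Bernoulli variables, one per group. Its mean is within $1$ of $M_\tau$. Its variance is $\gtrsim n_\tau$ by Lemma A.5. The variance is also at most
$$\sum_z\Phi(-|a_\tau(z)|)\le C(n_\tau+\log^2N),$$
which is $O(n_\tau)$ when $n_\tau>\Lambda^7$. So (T2) gives $\mathbb P(\tilde D=0)\lesssim k_\tau(M_\tau)$, and (7) absorbs the error $\Lambda^{-22}$. ∎

*Proof of Theorem 3.3.* Apply Lemma A.6 along $\tau,\tau/\Lambda,\tau/\Lambda^2,\dots$, stopping at the first scale $s$ with $n_s\le\Lambda^8$. These scales belong to $\mathcal T$ and their number is bounded. Hence, for every $\tau\in\mathcal T$,
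$$\mathbb P\big(D=0,\ \mathcal G_s\cap\mathcal I_s\text{ for all }s\in\mathcal T\text{ with }s\le\tau\ \big|\ \mathcal F_\tau\big)\lesssim k_\tau(M_\tau)\le n_\tau^{-1/2}.\tag{8}$$

By (6), we may restrict to the event that every $\mathcal G_\tau$ holds. If every $\mathcal I_\tau$ holds as well, (8) at $\tau_0$ bounds the contribution by $\lesssim n^{-1/2}$.

Otherwise, let $\tau$ be the smallest scale at which $\mathcal I_\tau$ fails. The case $\tau=\min\mathcal T$ has probability $\lesssim\tau/\delta\le n_\tau/n\le2n^{-1/2}$. For any other $\tau$, combine (6) with (8) at scale $\tau/2$. The contribution is
$$\lesssim(\tau/\delta)\,n_\tau^{-1/2}\le(\tau/\tau_0)^{1/2}n^{-1/2}.$$
Summing over dyadic $\tau\le\tau_0$ proves (4). ∎

## B Proofs of the thresholds

Constants may now also depend on $\alpha$, and on $R$ when it is fixed. We compare the truth with a posterior sample by a first moment computation, in the spirit of work on all-or-nothing transitions (Reeves et al., 2019).

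### B.1 Volume and collisions

Let $\ell_i$ be $\operatorname{dist}(x_i,Y)$ clipped to $[1/N,1]$. Let $\ell_{(k)}$ be the $k$-th largest of these numbers, and let $\rho:=(\prod_i\ell_i)^{1/N}$.

By monotonicity of the surface area of convex bodies, a ball of radius $r$ covers a fraction at most $r^{d-1}$ of the sphere. For any fixed $Y$ and uniform $X$, this gives $\mathbb P(\ell_i\le r)\le N^2r^d$ on $[1/N,1]$. Hence $\mathbb E\ell_i^{-d}\le1+N^2d\log N\le2^d$. By independence and Markov's inequality,
$$\mathbb P(\rho\le r)\le(2r)^{Nd}.\tag{9}$$

For regular $X,Y$ and $N_J\ge N^\eta$, Theorem 3.3 gives $p_J\le C(hN/k)^q(N_J\ell_{(k)})^{-1/2}$ for every $k$. (The bound is trivial when $\ell_{(k)}=1/N$.) Taking the geometric mean over $k$ and using $N^N/N!\le e^N$, we get $p_J\le Ch^q(N_J\rho)^{-1/2}$.

Set $\Gamma:=1$ in the setting of Theorem 3.1 and $\Gamma:=N^\eta$ in that of Theorem 3.2. Fix $\beta\in(0,1)$ and put $\ell^*:=\ell_{(\lceil\beta N\rceil)}$. Then, for **every** bin,
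$$p_J(X,Y)\le C_\beta\Gamma\max(1,N_Jr)^{-1/2}\qquad\text{for }r\in\{\rho,\ell^*\}.\tag{10}$$
Bins with $N_J<N^\eta$ occur only in the second setting, where (10) is trivial for them.

### B.2 Location of a posterior sample

Condition on the bins $J_1,\dots,J_L$ of the queries. For $r\in[1/N,1]$, define
$$Z(r):=r^{Nd}\prod_{l=1}^L\max(1,N_{J_l}r)^{-1/2},\qquad Z_*:=\max_rZ(r).$$
Let $Y$ be a conditionally independent copy of $X$ given the queries and answers. It has the same law as $X$, so both are regular with probability $1-o(1)$.

**Lemma B.1.** *Fix $A\ge1$ and let $\Theta:=C'_\beta(A\Gamma)^{\alpha+1}$, with $C'_\beta$ large enough. With probability at least $1-C/A-o(1)$,*
$$Z(\rho)\ge\Theta^{-Nd}Z_*\qquad\text{and}\qquad\ell^*\le\Theta\rho .$$

*Proof.* Let $Q$ be the list of queries and $K_X\in\mathbb Z^L$ the vector of answers. We first count the likely values of $K_X$.

Let $r$ maximize $Z$. Round each point of $X$ to an $r$-net of the sphere of size at most $(3/r)^d$, and call the result $X'$. Given $Q$, the $l$-th coordinate $\Delta_l$ of $K_X-K_{X'}$ is a sum of $N$ i.i.d. variables in $\{0,\pm1\}$. By (2) and the comparison with Gaussian queries, $\mathbb E\operatorname{Var}(\Delta_l\mid Q)\le CN_{J_l}r$. So, with probability at least $1-C/A$,
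$$\sum_l\frac{(\Delta_l-\mathbb E[\Delta_l\mid Q])^2}{\max(1,N_{J_l}r)}\le AL.$$
By comparison of volumes, this ellipsoid contains at most $(CA)^{L/2}\prod_l\max(1,N_{J_l}r)^{1/2}$ integer points. On this event, $K_X$ lies in a set depending only on $Q$, of size at most
$$\Sigma:=3^{Nd}(CA)^{L/2}/Z_* .$$
With $\pi(k):=\mathbb P(K_X=k\mid Q)$, it follows that $\pi(K_X)\ge1/(A\Sigma)$ with probability at least $1-C/A$.

Given $Q$, the pair $(X,Y)$ has density $\mathbf 1_{K_X=K_Y}/\pi(K_X)$ with respect to two independent uniform datasets. For any set $\mathcal B$ of pairs, averaging over $Q$ therefore gives
$$\mathbb P\Big((X,Y)\in\mathcal B,\ \pi(K_X)\ge\frac1{A\Sigma}\Big)\le A\Sigma\ \mathbb E_{\rm indep}\Big[\mathbf 1_{\mathcal B}\prod_lp_{J_l}(X,Y)\Big].$$

Let $\mathcal B$ consist of the regular pairs with $\rho\in(r_1/2,r_1]$ and $\ell^*\in(r_2/2,r_2]$, for dyadic $r_1,r_2\in[1/N,1]$. By (9) and (10), the expectation is at most
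$$2^{Nd}(C_\beta\Gamma)^L\min\big(Z(r_1),\ (r_1/r_2)^{Nd}Z(r_2)\big).$$
Changing $r$ by a factor $2$ changes $Z(r)$ by a factor at most $C^{Nd}$. So if $\mathcal B$ contains a pair violating either conclusion, this minimum is at most $(C/\Theta)^{Nd}Z_*$. For large $C'_\beta$, the displayed probability is then at most $2^{-Nd}$. There are only $O(\log^2N)$ such sets $\mathcal B$. ∎

### B.3 From posterior samples to arbitrary attacks

Let $F(r):=N^{-1}\mathbb E\,\#\{i:\operatorname{dist}(x_i,Y)\le r\}$. We claim that, for $r\le1/4$,
$$F(r)\le\mathrm{Rec}(r)\le\sqrt{F(2r)}+o(1).\tag{11}$$
The first inequality holds because sampling $Y$ is an attack.

For the second, take any attack and partition $\bigcup_kB(\hat x_k,r)$ into sets $V_k\subseteq B(\hat x_k,r)$. Let $q_k$ be the posterior probability that $X$ meets $V_k$. A regular dataset has at most one point in each $V_k$, so the attack locates on average at most $\mathbb E\sum_kq_k+o(N)$ points.

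Each $V_k$ met by both $X$ and $Y$ yields a different point of $X$ within $2r$ of $Y$. Hence
$$NF(2r)\ge\mathbb E\sum_kq_k^2\ge\frac1N\Big(\mathbb E\sum_kq_k\Big)^2,$$
which proves (11).

*Proof of Theorem 3.1.* Here $N_J\asymp N$ for all bins, so $Z(r)=e^{O(Nd)}N^{-L/2}r^{Nd-L/2}$.

Suppose $\alpha<2$. Comparing $Z(\rho)$ with $Z(1)$ in Lemma B.1 shows that $1/\rho$ is bounded in probability. The fraction of points of $X$ within $2r_N$ of $Y$ is at most
$$\frac{\log(1/\rho)}{\log\big(1/\max(2r_N,1/N)\big)},$$
which tends to $0$ in probability. Then (11) gives the first claim.

Suppose $\alpha>2$. Comparing $Z(\rho)$ with $Z(1/N)$ shows that $N\rho$ is bounded in probability. So is $N\ell^*$, for every fixed $\beta$. Thus $F(r_N)\to1$ whenever $Nr_N\to\infty$.

Finally, fix the queries, the randomness of the attack, and all points but $x_i$. As $x_i$ varies, the answers take at most $(eL/d)^d$ values, the number of patterns that $L$ halfspaces cut out in $\mathbb R^d$. Therefore $\mathrm{Rec}(r)\le(eL/d)^dNr^{d-1}$, which tends to $0$ when $Nr\to0$. ∎

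*Proof of Theorem 3.2.* Here $N_{J_l}=N^{1-u_l^2+o(1)}$, where the $u_l=t_l/R$ are i.i.d. uniform on $[-1,1]$. By the law of large numbers, uniformly in $w\in[0,1]$ and in probability,
$$\frac{\log Z(N^{w-1})}{Nd\log N}\longrightarrow w-1-\frac\alpha2\int_0^1(w-u^2)^+du=w-1-\frac\alpha3w^{3/2}.$$
This limit is strictly concave in $w$. Its maximizer is $w=\min(1,4/\alpha^2)=1-e(\alpha)$.

Assumption (1) persists when $\eta$ is decreased, and $\log_N\Theta\to(\alpha+1)\eta$. Apply Lemma B.1 with $\eta$ arbitrarily small and $A$ arbitrarily large. In probability, we obtain $\log_N\rho\to-e(\alpha)$, and $\log_N\ell^*\le-e(\alpha)+o(1)$ for each fixed $\beta$.

The numbers $\log_N\ell_i$ lie in $[-1,0]$ and have mean $\log_N\rho$. Only a vanishing fraction of them exceed this mean by a fixed amount, so only a vanishing fraction fall below it by a fixed amount. Hence $\ell_i=N^{-e(\alpha)+o(1)}$ for all but $o(N)$ indices. Since $e(\alpha)<1$, clipping at $1/N$ plays no role, and (11) concludes the proof. ∎

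## C Proofs for arbitrary datasets

The pair count below is modeled on the Cauchy–Schwarz argument of Córdoba (1977) for Kakeya sets.

*Proof of Theorem 3.4.* Fix $\theta$ with $\mathrm{Len}(\theta)\le\lambda$. Match the sorted projections $\sqrt d\langle\theta,\cdot\rangle$ of $X$ and $Y$, and join matched values by closed segments. Call the connected components of their union *blocks*. The blocks have total length $\mathrm{Len}(\theta)$, and each block $b$ contains the same number $n_b$ of points of $X$ and of $Y$.

Let $S_b:=\sum|x-y|$, summed over the $n_b^2$ pairs $(x,y)\in X\times Y$ in $b$. Couple the points independently within each block. By Birkhoff's theorem and Cauchy–Schwarz,
$$N\,\mathrm W_{1/2}(X,Y)^{1/2}\le\sum_b\frac1{n_b}\sum_{x,y\in b}|x-y|^{1/2}\le\sum_b\sqrt{S_b}.$$

Let $r_k:=2^k\lambda/N$ for $0\le k\le\lceil\log_2N\rceil$. Assign each block to the smallest $k$ such that its length is at most $r_k$, and let $m_k$ be the number of blocks assigned to $k$. Since $m_0\le N$, we have $\sum_km_kr_k\le3\lambda$. Put
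$$E_\theta(r):=\sum_{x\in X,\ y\in Y}|x-y|\,\mathbf 1_{\sqrt d|\langle\theta,x-y\rangle|\le r}.$$
Two more applications of Cauchy–Schwarz give
$$N^2\,\mathrm W_{1/2}(X,Y)\le\Big(\sum_k\sqrt{m_kE_\theta(r_k)}\Big)^2\le3\lambda\sum_k\frac{E_\theta(r_k)}{r_k}.$$
For $d\ge3$, the density of $\sqrt d\,\theta_1$ is at most $1/2$, so $\mathbb E\,E_\theta(r)\le N^2r$. The last display holds on a set of directions of probability at least $1/2$. Integrating over this set proves the theorem. ∎

*Proof of Corollary 3.5.* Suppose that $X$ and $Y$ lie in the unit ball and answer a random query differently with probability at most $\varepsilon$. All $2N$ projections lie in $[-R,R]$ with probability at least $1-4Ne^{-R^2/2}\ge3/4$. The integral of $\mathrm{Len}$ over this event is at most $2R\varepsilon$. Hence $\mathbb P(\mathrm{Len}\le8R\varepsilon)\ge1/2$, and Theorem 3.4 gives
$$\mathrm W_{1/2}(X,Y)\le48R\varepsilon\log_2(4N).$$

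As $(X,Y)$ varies, the sets $\{K_X\ne K_Y\}$ induce at most $\Pi=(2eL/d)^{2Nd}$ patterns on any $2L$ queries. If $\varepsilon L\ge8$, the probability that the $L$ queries miss one of these sets of measure greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon L/2}$ (Blumer et al., 1989). Taking $\varepsilon=CNd\log(eL/d)/L$ proves the first claim.

For the converse, draw the points of $X$ independently and uniformly on the sphere of radius
$$s:=\min\Big(1,\frac{cRNd}{L\log^{3/2}(NL)}\Big),$$
and put $s':=s\sqrt{2\log(20NL)}$. With probability at least $4/5$, all $NL$ projections lie in $[-s',s']$ and at most $10Ls'/R$ of the levels $t_l$ fall in this interval. On this event, given the queries, the answers take at most $(N+1)^{10Ls'/R}\le2^{Nd/2}$ values.

For a fixed output $\hat X$, the inequality $\mathrm W_{1/2}(X,\hat X)\le s/16$ implies $\rho\le1/4$ for the datasets rescaled by $1/s$, by the inequality of arithmetic and geometric means. By (9), this has probability at most $2^{-Nd}$. So any attack reaches error $s/16$ with probability at most $1/5+2^{-Nd/2}\le1/4$. Averaging over $X$ yields the required dataset. ∎
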